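# A Short Soundness Proof for a Corrected Interference Analysis of Real-Time Parallel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miné's thread-modular analysis (LMCS, 2012) finds run-time errors in programs with shared memory, mutexes and fixed priorities. Its main theorem says that no error of an interleaved execution is missed, even after the threads have been rewritten by the rules of a weak memory model. We show by four two-thread examples that the published soundness statements are false as printed. We correct three definitions: one side condition of the memory model, the export of values from a critical section, and their import in the abstract domain. We then give a short, self-contained proof of the corrected theorem for all programs of the original language. The proof keeps the set of interferences fixed and replays an execution with one invariant about the last write to each variable. It also validates the published export rule when locks are nested and mutex tests are treated as non-deterministic assignments.

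## 1. Introduction

A thread-modular analyzer studies one thread at a time. It summarizes the other threads by the values they may write, called *interferences*, and iterates until the summary is stable. Miné [3] designed such an analysis for embedded real-time C software. It uses mutexes and priorities to discard impossible communications, and it allows for compiler and processor optimizations. Its soundness is expressed by the chain

$$\mathbb P_{\mathcal H}\;\subseteq\;\mathbb P'_{\mathcal H}\;\subseteq\;\mathbb P_{\mathcal C}\;\subseteq\;\mathbb P^\sharp_{\mathcal C}\tag{1}$$

[3, Thms. 4.1 and 4.2]. From left to right, these are the errors of scheduled executions, of scheduled executions of transformed threads, of the interference semantics, and of the computable analysis. The middle inclusion is the main one.

The chain cannot be proved literally, because it fails for the definitions printed in [3]. We prove it after three corrections, each of which answers a counterexample.

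- **C1.** An expression that is evaluated speculatively must be free of errors even if two reads of a shared variable return different values.
- **C2.** A value exported from a critical section is tagged only with mutexes that also protected the write. Sections opened by a mutex test export their writes too.
- **C3.** The abstract import at the start of a critical section may update several variables together.

Programs may have data-races and dead-locks, may lock in any order, and may rely on priorities. All nine transformation rules of [3] are kept, subject to C1. The abstract domain may be relational.

Our proof is built on one notion. A pair $(\Omega,I)$ *covers* a control path if the path, run alone against the fixed interferences $I$, produces only errors in $\Omega$ and interferences in $I$. We show that:

1. the fixpoint of the interference semantics covers the original paths;
2. transformations preserve covering, once arbitrary writes to local variables are admitted;
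3. an interleaving of covered paths has all its errors in $\Omega$.

Step 2 is sequential reasoning. It compares no fixpoints, and one argument handles the four reordering rules. Step 3 gives each thread a copy of the memory and maintains that *a thread whose copy of a variable is out of date is not in mutual exclusion with the last write to that variable*. Only the acquisition of a mutex can threaten this invariant. The unscheduled results of [3], which are a preliminary stage there, become special cases. The only external result we use is Tarski's fixpoint theorem.

**Organisation.** Section 2 defines programs and their executions. Section 3 defines the interference semantics and states the theorems. Section 4 gives the counterexamples, Section 5 discusses related work, and Section 6 concludes. The proofs are in Appendix A.

**Notations.** Tuples of sets are ordered, joined and intersected componentwise. A monotone map $F$ on a complete lattice has a least fixpoint $\operatorname{lfp}F$, which is below every $x$ such that $F(x)\sqsubseteq x$ [9]. We write $\cdot$ for concatenation, ${}^*$ for its iteration, $\epsilon$ for the empty word, and $-$ for an irrelevant component of a tuple.

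## 2. Multi-threaded Programs

This section restates the model of [3], with correction C1.

### 2.1. Syntax

We fix finite sets $\mathcal V$ of variables, $\mathcal M$ of mutexes and $\mathcal T$ of threads. Threads are integers, and a larger integer means a higher priority. An environment is a map $\rho:\mathcal V\to\mathbb R$, and $\mathcal E_0$ is a set of initial environments.

Expressions are built from variables, constant intervals $[a,b]$, negation, and the operators $+,-,\times,/$. Operators carry location labels. We write $\mathit{var}(e)$ for the variables of $e$.

We evaluate $e$ in a map $\sigma$ that gives a *set* of reals to each variable. The set of values $\mathit{val}(e,\sigma)$ is $\sigma(X)$ for a variable $X$, and the interval itself for a constant. An operator is applied to all combinations of values of its operands, omitting divisions by zero. The set of errors $\mathit{err}(e,\sigma)$ consists of the labels of the sub-expressions $e_1/e_2$ with $0\in\mathit{val}(e_2,\sigma)$. Both sets are monotone in $\sigma$ and depend only on its restriction to $\mathit{var}(e)$. An environment is identified with a map to singletons.

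The *primitive statements* are

$$X\leftarrow e,\quad e\bowtie0?,\quad \mathbf{lock}(m),\quad\mathbf{unlock}(m),\quad\mathbf{yield},\quad X\leftarrow\mathbf{islocked}(m),$$

where $\bowtie$ is a comparison. The second is a *guard*, and $\bar g$ denotes the negation of a guard $g$. The last four are *synchronization statements*.

Each thread $t$ has a statement $\mathit{body}_t$, built with sequences, conditionals and loops. The *control paths* of a statement are given by $\pi(s)=\{s\}$ for primitive $s$, and by

$$\begin{aligned}
\pi(s_1;s_2)&=\pi(s_1)\cdot\pi(s_2),\\
\pi(\mathbf{if}\ g\ \mathbf{then}\ s)&=g\cdot\pi(s)\cup\{\bar g\},\\
\pi(\mathbf{while}\ g\ \mathbf{do}\ s)&=(g\cdot\pi(s))^*\cdot\bar g.
\end{aligned}$$

### 2.2. Scheduled Interleaving Semantics $\mathbb P_{\mathcal H}$

An *execution* starts from one path per thread and a memory $\rho\in\mathcal E_0$. Initially all threads are ready and all mutexes are free. At each step, the ready thread of highest priority attempts the next statement of its path.

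- An assignment or guard on $e$ raises the errors $\mathit{err}(e,\rho)$ and chooses $v\in\mathit{val}(e,\rho)$. An assignment stores $v$, and a guard requires $v\bowtie0$. Without a suitable $v$, the execution ends.
- $\mathbf{lock}(m)$ makes the thread wait for $m$, and $\mathbf{yield}$ makes it sleep.
- $\mathbf{unlock}(m)$ frees $m$ if the thread holds it.
- $X\leftarrow\mathbf{islocked}(m)$ stores $0$ if $m$ is free and $1$ otherwise.

The scheduler then completes the step. It grants each free mutex to the highest thread waiting for it, if any. It also grants the request of a thread waiting for a mutex that it already holds. These threads become ready, and so does an arbitrary set of sleeping threads.

$\mathbb P_{\mathcal H}$ is the set of errors raised by executions, complete or not, whose paths lie in the sets $\pi(\mathit{body}_t)$.

### 2.3. Weakly Consistent Memory Semantics $\mathbb P'_{\mathcal H}$

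Fix disjoint sets $\mathcal V_t\subseteq\mathcal V$ such that no variable of $\mathcal V_t$ occurs in the body of another thread. These variables are *local* to $t$, and include the temporaries available to transform $t$. Variables in no $\mathcal V_t$ are *shared*. A variable is *fresh* for a path of $t$ if it is local to $t$ and absent from that path. This makes explicit the convention that a temporary is neither in use already nor used by two threads.

For an expression $e$ of thread $t$:

- $\mathit{nonblock}(e)$ means that $\mathit{val}(e,\rho)\ne\emptyset$ for every environment $\rho$;
- $e$ is *deterministic* if $\mathit{val}(e,\rho)$ is a singleton for every $\rho$;
- **(C1)** $\mathit{noerror}(e)$ means that $\mathit{err}(e,\sigma)=\emptyset$ for every $\sigma$ that maps the variables of $\mathcal V_t$ to singletons.

In [3], the last condition is required only when *all* variables are mapped to singletons. The two versions agree unless a shared variable occurs twice in one divisor.

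We write $s[e'/e]$ for $s$ with some occurrences of $e$ in its expression replaced by $e'$.

**Definition 2.1.** A *transformed path* of $t$ is obtained from a path in $\pi(\mathit{body}_t)$ by zero or more replacements of a factor $q$ by $q'$, as in the following table. Neither $q$ nor $q'$ may contain a synchronization statement.

| | $q$ | $q'$ | Conditions |
|---|---|---|---|
| 1 | $X\leftarrow e_1\cdot X\leftarrow e_2$ | $X\leftarrow e_2$ | $X\notin\mathit{var}(e_2)$, $\mathit{nonblock}(e_1)$ |
| 2 | $X\leftarrow X$ | $\epsilon$ | none |
| 3 | $X_1\leftarrow e_1\cdot X_2\leftarrow e_2$ | $q$ swapped | $X_1\notin\mathit{var}(e_2)$, $X_2\notin\mathit{var}(e_1)$, $X_1\ne X_2$, $\mathit{nonblock}(e_1)$ |
| 4 | $e_1\bowtie0?\cdot e_2\bowtie'0?$ | $q$ swapped | $\mathit{noerror}(e_2)$ |
| 5 | $X_1\leftarrow e_1\cdot e_2\bowtie0?$ | $q$ swapped | $X_1\notin\mathit{var}(e_2)$; $\mathit{nonblock}(e_1)$ or $\mathit{noerror}(e_2)$ |
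| 6 | $e_1\bowtie0?\cdot X_2\leftarrow e_2$ | $q$ swapped | $X_2\in\mathcal V_t\setminus\mathit{var}(e_1)$, $\mathit{noerror}(e_2)$ |
| 7 | $X\leftarrow e\cdot s$ | $X\leftarrow e\cdot s[e/X]$ | $\mathit{var}(e)\subseteq\mathcal V_t\setminus\{X\}$, $e$ deterministic |
| 8 | $s_1\cdots s_n$ | $X\leftarrow e\cdot s_1[X/e]\cdots s_n[X/e]$ | $X$ fresh, no $s_i$ assigns a variable of $e$, $\mathit{noerror}(e)$ |
| 9 | $s$ | $s[e'/e]$ | $\mathit{var}(e)\cup\mathit{var}(e')\subseteq\mathcal V_t$; in every $\rho$, the values and errors of $e'$ are among those of $e$ |

$\mathbb P'_{\mathcal H}$ is the set of errors raised by executions of transformed paths. It contains $\mathbb P_{\mathcal H}$ by definition.

## 3. Interference Analysis

### 3.1. Concrete Interference Semantics $\mathbb P_{\mathcal C}$

A *configuration* is a pair $c=(l,u)$ of sets of mutexes. The thread holds those in $l$ and knows that those in $u$ are free. Two configurations are *compatible* if mutual exclusion does not separate them:

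$$(l,u)\sim(l',u')\iff l\cap l'=l\cap u'=u\cap l'=\emptyset.$$

Shrinking either configuration preserves compatibility.

An *interference* is a tuple $(t,c,k,X,v)$ made of a thread, a configuration, a kind, a variable and a value. The kind $k$ is $\mathit{weak}$ or $\mathit{sync}(m)$. Given a thread $t$ and a set $I$ of interferences, define what $t$ can read, import and export:

$$\begin{aligned}
\sigma_{c,\rho}(X)&=\{\rho(X)\}\cup\{v\mid\exists t'\ne t,\ d\sim c:\ (t',d,\mathit{weak},X,v)\in I\},\\
\mathit{in}(c,m,\rho)&=\{\rho'\mid\forall X:\ \rho'(X)=\rho(X)\ \text{ or }\ \exists t'\ne t,\ d\sim c:\ (t',d,\mathit{sync}(m),X,\rho'(X))\in I\},\\
\mathit{out}(c,m,\rho)&=\{(t,c\cap d,\mathit{sync}(m),X,\rho(X))\mid(t,d,\mathit{weak},X,-)\in I,\ d=(l',u'),\ m\in l'\cup u'\}.
\end{aligned}$$

The last line is correction **C2**. The published function, which we call $\mathit{out}_0$, has $c$ in place of $c\cap d$, and $l'$ in place of $l'\cup u'$.

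A thread running alone has a state $(c,\rho)$ and makes four kinds of *moves*, which may *emit* errors and interferences.

- *Evaluating* $e$ emits $\mathit{err}(e,\sigma_{c,\rho})$ and chooses a value in $\mathit{val}(e,\sigma_{c,\rho})$. The thread stops if there is none.
- *Writing* $v$ to $X$ updates $\rho$ and emits $(t,c,\mathit{weak},X,v)$.
- *Releasing* mutexes from a component of $c$ deletes them from it, giving $c'$, and emits $\mathit{out}(c',m,\rho)$ for each released $m$.
- *Acquiring* $m$ into a component of $c$ replaces $\rho$ by any element of $\mathit{in}(c,m,\rho)$, and then adds $m$ to that component.

A test $\mathbf{islocked}(m)$ in thread $t$ is *precise* if $\mathbf{lock}(m)$ occurs in the body of no thread $t'>t$. As in [3, §4.4.5], one may instead declare all tests imprecise. Statements are run as follows.

| Statement | Moves |
|---|---|
| $X\leftarrow e$ | evaluate $e$ to $v$; write $v$ to $X$ |
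| $e\bowtie0?$ | evaluate $e$ to $v$; stop unless $v\bowtie0$ |
| $\mathbf{yield}$ | release all the mutexes of $u$ from $u$ |
| $\mathbf{lock}(m)$ | as $\mathbf{yield}$; then acquire $m$ into $l$ |
| $\mathbf{unlock}(m)$ | release $m$ from $l$ |
| precise $X\leftarrow\mathbf{islocked}(m)$ | either write $0$ to $X$, then acquire $m$ into $u$ without changing $X$; or write $1$ to $X$, then silently delete $m$ from $u$ |
| imprecise $X\leftarrow\mathbf{islocked}(m)$ | as $X\leftarrow[0,1]$ |

Let $R$ be a set of states and $\Omega$ a set of errors. For primitive $s$, the triple $\mathbb S_t[s](R,\Omega,I)$ is obtained by running $s$ from $R$ in all possible ways. It consists of the final states, of $\Omega$ enlarged by the emitted errors, and of $I$ enlarged by the emitted interferences. With $\mathit{out}_0$, these are exactly the transfer functions of [3, §4.4.4]. For compound statements,

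$$\begin{aligned}
\mathbb S_t[s_1;s_2]\,x&=\mathbb S_t[s_2](\mathbb S_t[s_1]\,x),\\
\mathbb S_t[\mathbf{if}\ g\ \mathbf{then}\ s]\,x&=\mathbb S_t[g;s]\,x\ \sqcup\ \mathbb S_t[\bar g]\,x,\\
\mathbb S_t[\mathbf{while}\ g\ \mathbf{do}\ s]\,x&=\mathbb S_t[\bar g]\big(\operatorname{lfp}\lambda y.\ x\sqcup\mathbb S_t[g;s]\,y\big).
\end{aligned}$$

By induction, these maps are monotone and never remove an error or an interference.

Let $R_0=\{(\emptyset,\emptyset)\}\times\mathcal E_0$. Let $F(\Omega,I)$ be the union, over all $t$, of the last two components of $\mathbb S_t[\mathit{body}_t](R_0,\Omega,I)$. Then $\mathbb P_{\mathcal C}$ is the error component of $\operatorname{lfp}F$.

### 3.2. Soundness

A *run* of a path of $t$ *under* $I$ performs the moves of its statements in order, and may stop after any move. The set $I$ stays fixed: emissions are not added to it.

**Definition 3.1.** The pair $(\Omega,I)$ *covers* a path of $t$ if its runs under $I$ from $R_0$ emit only errors in $\Omega$ and interferences in $I$.

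The first step is the only one that involves the structure of statements or the fixpoint.

**Theorem 3.2.** *Every fixpoint $(\Omega,I)$ of $F$ covers the paths in $\pi(\mathit{body}_t)$, for every $t$.*

*Proof.* In Appendix A.1. ∎

The second step is the only one that involves the transformation rules.

**Theorem 3.3.** *If $(\Omega,I)$ covers the original paths of all threads, then some pair $(\Omega,\hat I)$ covers the transformed paths of all threads.*

*Proof.* In Appendix A.2. ∎

The third step is the only one that involves interleavings.

**Theorem 3.4.** *If $(\Omega,I)$ covers the paths of an execution, original or transformed, then all the errors of this execution are in $\Omega$.*

*Proof.* In Appendix A.3. ∎

Applying the three theorems in turn, starting from $\operatorname{lfp}F$, gives the main result.

**Theorem 3.5.** *With C1 and C2, every program satisfies $\mathbb P_{\mathcal H}\subseteq\mathbb P'_{\mathcal H}\subseteq\mathbb P_{\mathcal C}$.* ∎

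Correction C1 plays no part in the inclusion $\mathbb P_{\mathcal H}\subseteq\mathbb P_{\mathcal C}$. The next result gives conditions under which priorities and C2 are not needed. An execution is *nested* if, whenever a thread frees a mutex, this is the most recently acquired of the mutexes it holds. Locking a mutex that is already held does not count as an acquisition here.

**Theorem 3.6.** *Assume C1, and suppose that no test is precise.*

1. *Theorem 3.5 still holds if any ready thread may take a step, whatever its priority.*
2. *With or without priorities, the errors of nested executions belong to $\mathbb P_{\mathcal C}$ computed with the published function $\mathit{out}_0$.*

*Proof.* In Appendix A.4. ∎

Without synchronization statements, the only configuration is $(\emptyset,\emptyset)$ and $\mathbb P_{\mathcal C}$ is the semantics $\mathbb P_{\mathcal I}$ of [3, §3.2]. Part 1 then gives [3, Thm. 3.2] as published, and [3, Thm. 3.5] with C1.

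### 3.3. Abstract Interference Semantics $\mathbb P^\sharp_{\mathcal C}$

As in [3], we are given an abstract domain for sets of environments and one for sets of reals. Each has a concretization $\gamma$, an element $\bot$ denoting $\emptyset$, and a join $\sqcup$ and a widening $\triangledown$ that both over-approximate unions. We are also given:

- an abstraction of $\mathcal E_0$;
- abstract assignments and guards $\mathbb S^\sharp[s]$, which over-approximate the resulting environments and errors of sequential execution;
- an abstraction $\mathit{get}(X,A)$ of the values of $X$ in $\gamma(A)$;
- for $V\ne\bot$, a constant expression $\mathit{expr}(V)$ whose values include $\gamma(V)$.

An abstract triple holds one abstract environment per configuration, a set of errors, and one abstract value $I^\sharp(t,c,k,X)$ per index. Concretization, join and widening are pointwise. Primitive statements act on each configuration $c$ and its abstract environment $A$ as follows.

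- *Assignment or guard.* For each variable $Y$, let $V_Y$ be the join of the $I^\sharp(t',d,\mathit{weak},Y)$ with $t'\ne t$ and $d\sim c$. If $V_Y\ne\bot$, replace $Y$ in the expression by $\mathit{expr}(V_Y\sqcup\mathit{get}(Y,A))$. Then apply $\mathbb S^\sharp$. After an assignment to $X$ with result $A'$, join $\mathit{get}(X,A')$ into $I^\sharp(t,c,\mathit{weak},X)$.
- *Release of $m$, giving $c'$.* Whenever $I^\sharp(t,d,\mathit{weak},X)\ne\bot$ and $m$ occurs in $d$, join $\mathit{get}(X,A)$ into $I^\sharp(t,c'\cap d,\mathit{sync}(m),X)$. This mirrors C2.
- *Acquisition of $m$* **(C3)**. For each entry $V=I^\sharp(t',d,\mathit{sync}(m),X)\ne\bot$ with $t'\ne t$ and $d\sim c$, *in succession*, replace $A$ by $A\sqcup\mathbb S^\sharp[X\leftarrow\mathit{expr}(V)]A$. In [3], all these assignments start from the same $A$.
- *Precise test.* Record the interferences of $X\leftarrow[0,1]$. One branch performs the acquisition and then $\mathbb S^\sharp[X\leftarrow0]$. The other performs $\mathbb S^\sharp[X\leftarrow1]$.

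Configurations change as in Section 3.1, and abstract environments that reach the same configuration are joined. Compound statements and $F$ follow the concrete equations. Each least fixpoint of a map $G$ is replaced by the stationary value of the iteration $y\mapsto y\mathbin\triangledown G^\sharp(y)$ from $\bot$, where $G^\sharp$ is the abstract counterpart of $G$ and error sets are widened by union. The resulting error set is $\mathbb P^\sharp_{\mathcal C}$.

**Theorem 3.7.** *With C2 and C3, $\mathbb P_{\mathcal C}\subseteq\mathbb P^\sharp_{\mathcal C}$. Correction C3 is unnecessary if every $\gamma(A)$ is a Cartesian product, as with intervals.*

*Proof.* In Appendix A.5. ∎

Theorems 3.5 and 3.7 together give the chain (1).

## 4. Counterexamples to the Published Definitions

In each example, all variables start at $0$ and thread 2 has the higher priority. The examples concern the formulas printed in [3]. We make no claim about their implementation in Thésée or Astrée.

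### 4.1. Speculative Evaluation (C1)

> Thread 2: $\mathbf{yield};\ Y\leftarrow1;\ \mathbf{yield}$
>
> Thread 1: $\mathbf{if}\ 1=0\ \mathbf{then}\ A\leftarrow1/(Y-Y+1)$

The division is unreachable, so $\mathbb P_{\mathcal C}=\emptyset$. It also satisfies the published $\mathit{noerror}$ condition. Rules 6 and 8 therefore produce the path

$$Z\leftarrow Y\ \cdot\ A\leftarrow1/(Z-Y+1)\ \cdot\ 1=0?$$

If thread 2 wakes up between the two assignments, thread 1 divides by zero. Hence $\mathbb P'_{\mathcal H}\not\subseteq\mathbb P_{\mathcal C}$, with either export function. Without its $\mathbf{yield}$ statements, the program also refutes the unscheduled version [3, Thm. 3.5].

### 4.2. Overlapping Critical Sections (C2)

> Thread 2: $\mathbf{lock}(m);\ X\leftarrow1;\ \mathbf{lock}(n);\ \mathbf{unlock}(m);\ \mathbf{unlock}(n);\ \mathbf{yield}$
>
> Thread 1: $\mathbf{lock}(n);\ \mathbf{lock}(m);\ A\leftarrow1/(X-1)$

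Running thread 2 and then thread 1 divides by zero.

In the interference semantics, the weak interference on $X$ is incompatible with the read, since both threads hold $m$. With $\mathit{out}_0$, unlocking $n$ exports nothing, and unlocking $m$ exports $X=1$ with the tag $(\{n\},\emptyset)$. Thread 1 holds $n$ when it locks $m$, so it does not import this value. Thus $\mathbb P_{\mathcal C}=\emptyset$, and even $\mathbb P_{\mathcal H}\subseteq\mathbb P_{\mathcal C}$ fails.

The tag $c\cap d$ repairs this. It agrees with the informal explanation in [3, §4.4.1], which refers to the mutexes held during the write.

### 4.3. Sections Opened by a Test (C2)

> Thread 2: $B\leftarrow\mathbf{islocked}(m);\ (\mathbf{if}\ B=0\ \mathbf{then}\ X\leftarrow1);\ \mathbf{yield}$
>
> Thread 1: $\mathbf{lock}(m);\ A\leftarrow1/(X-1)$

Again, running thread 2 and then thread 1 divides by zero. The write to $X$ has the configuration $(\emptyset,\{m\})$, which is incompatible with the read. It is not exported by $\mathit{out}_0$, which looks for $m$ in the first component only. Thus $\mathbb P_{\mathcal C}=\emptyset$. The condition $m\in l'\cup u'$ repairs this.

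### 4.4. Relational Imports (C3)

> Thread 2: $\mathbf{lock}(m);\ X\leftarrow1;\ Y\leftarrow1;\ \mathbf{unlock}(m);\ \mathbf{yield}$
>
> Thread 1: $\mathbf{lock}(m);\ A\leftarrow1/(X+Y-2)$

Thread 1 can import both values, so the error is in $\mathbb P_{\mathcal C}$. Use polyhedra for environments and intervals for interferences. The published abstract import gives, for $(X,Y)$, the convex hull of $(0,0)$, $(1,0)$ and $(0,1)$. The divisor is at most $-1$ on this triangle. A transfer function that checks the divisor against the polyhedron reports nothing, so $\mathbb P_{\mathcal C}\not\subseteq\mathbb P^\sharp_{\mathcal C}$.

## 5. Related Work

### 5.1. Interferences

The analysis, the memory model and the intended theorem are due to Miné [3]. Checking each thread against a fixed description of the others is the rely-guarantee method of Jones [2], which builds on the work of Owicki and Gries [5]. Appendix A.5 is the usual argument of Abstract Interpretation [1].

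Our invariant descends from that of [3, App. A.8], where a real value is either the value in some local state or the value of some applicable interference. The idea of importing a value when a lock hides its weak interference is also there. That proof rebuilds its witnesses for each synchronization statement, both for the active thread and for the others. We fix one run per thread and one interference per variable, namely the last write. After the decomposition into moves, a single synchronization case needs an argument.

The proof in [3] also uses equalities between structured and path-based semantics. For weak memory, it checks three properties for each of the nine rules and compares three fixpoints, and it then adapts this argument to the scheduler. Keeping $I$ fixed replaces the equalities by the one-sided Theorem 3.2 and removes the comparison of fixpoints.

### 5.2. Thread-Local Semantics

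The closest later proofs that we know are those of Schwarz et al. [6], extended to relational analyses in [7]. They justify improved analyses, one of them derived from Miné's, through partially ordered local traces and constraint systems over these traces. The last write to a variable is central there too. The setting of [6] includes dynamic thread creation, which ours does not, but leaves out priorities and weak memory. We need no intermediate trace semantics.

Mukherjee et al. [4] give each thread a possibly stale copy of the memory and refresh it at acquisitions, using version counters. Their results assume race freedom. They also observe that a relational import must mix values across variables, which is the phenomenon behind C3. We do not know of an earlier report of the failures in Section 4.

### 5.3. Weakly Consistent Memories

Reasoning about optimizations on the behaviors of a single thread is a familiar approach; see for instance Ševčík [8]. It is particularly easy here because, between two synchronization statements, the other threads are represented by a constant set of values for each variable.

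## 6. Conclusion

The soundness theorems of [3] for scheduled programs do not hold as printed. With corrections C1–C3, they hold for the whole language. The proof reduces to a sequential check of the transformation rules and one invariant about last writes. We have not measured the effect of the corrections on the precision or cost of the analysis.

## Appendix A. Proof of Theorems

### A.1. Proof of Theorem 3.2

We prove by induction on $s$ that, if $\mathbb S_t[s](R,\Omega,I)=(R',\Omega,I)$, then the runs under $I$ from $R$ of the paths in $\pi(s)$ emit only within $(\Omega,I)$, and the complete runs end in $R'$. At a fixpoint of $F$, this applies to $s=\mathit{body}_t$ and $R=R_0$.

For primitive statements, the claim is the definition. For a sequence or a conditional, errors and interferences are never removed, so every intermediate triple also ends in $(\Omega,I)$. The induction hypothesis thus applies to each part.

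For a loop with guard $g$ and body $s$, the inner fixpoint has the form $y=(R_y,\Omega,I)$ for the same reason. It satisfies $R\subseteq R_y$ and $\mathbb S_t[g;s]\,y\sqsubseteq y$. By induction, each iteration emits within $(\Omega,I)$ and leads from $R_y$ to $R_y$. The exit guard emits within $(\Omega,I)$ and leads from $R_y$ to $R'$. ∎

### A.2. Proof of Theorem 3.3

Let $\hat I$ consist of the interferences of $I$ on shared variables, together with *all* tuples $(t,c,k,X,v)$ such that $X\in\mathcal V_t$.

**Original paths.** Consider a run under $\hat I$ of an original path of $t$. The local variables of other threads do not occur in the path, and $\hat I$ has no interference by $t$ on them. So the run emits nothing on these variables. Omitting their imports gives a run under $I$, with the same errors and the same emissions on shared variables. Emissions on $\mathcal V_t$ are in $\hat I$ by definition. Hence $(\Omega,\hat I)$ covers the path.

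**One rule.** All runs are now under $\hat I$. Call an emission *visible* unless it is an interference on $\mathcal V_t$. We claim that, for each rule and from any common starting state:

> Every visible emission of a run of $q'$ is an emission of some run of $q$. Every final state of $q'$ is a final state of $q$, except for the value of the fresh variable in rule 8.

The configuration $c$ is constant in $q$ and $q'$. Thus $\sigma_{c,\rho}(X)=\{\rho(X)\}\cup J(X)$ for fixed sets $J(X)$, which are empty for $X\in\mathcal V_t$. It follows that a $\mathit{nonblock}$ expression has a value, that a $\mathit{noerror}$ expression has no error (this is where C1 is used), and that an expression over $\mathcal V_t$ evaluates exactly as in $\rho$.

*Rule 1.* The first assignment of $q$ can be completed. Its result does not affect $e_2$ and is overwritten.

*Rule 2.* The assignment can read $\rho(X)$ and leave the state unchanged.

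*Rules 3–6.* Write $q=s_1\cdot s_2$. Neither statement assigns a variable that occurs in the other. Each therefore has the same possible outcomes and emissions in both positions, and the final states agree. The emissions of $s_1$ occur in $q$, where it comes first. As for $s_2$, the conditions leave two cases. Either $s_1$ is a non-blocking assignment, and then $q$ reaches $s_2$. Or $s_2$ is an error-free guard or an error-free assignment to a local variable, and then it has no visible emission.

*Rules 7–9.* Replacing a sub-expression by one whose values are among its own adds no value to the enclosing expression. It also adds no error, apart from those of the replacement. This is immediate by induction on expressions, and it applies to each rule:

- In rule 7, after the first assignment, the only value of $e$ is the one just stored, which is a possible value of $X$. The errors of $e$ have already been emitted by that assignment.
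- In rule 8, the new assignment has no visible emission. The value it stores is the only value of $X$ in the rest of $q'$. It is a possible value of $e$ throughout $q$, which assigns no variable of $e$.
- In rule 9, both expressions evaluate as in $\rho$, where the required inclusions are assumed.

**Context.** Suppose that $a\cdot q\cdot b$ is covered, and consider a run of $a\cdot q'\cdot b$. By the claim, its visible emissions up to the end of $q'$ are emissions of $a\cdot q\cdot b$. If it enters $b$, some run of $a\cdot q$ reaches the same state, except perhaps on a local variable absent from $b$. That run can continue through $b$ with the same choices and the same visible emissions. Invisible emissions are in $\hat I$, so $a\cdot q'\cdot b$ is covered. We conclude by induction on the number of replacements. ∎

### A.3. Proof of Theorem 3.4

We replay the execution by one run under $I$ for each thread. Let $\rho$ be the real memory and $(c_t,\rho_t)$, with $c_t=(l_t,u_t)$, the state of the run of $t$. Initially $\rho_t=\rho$.

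When a thread executes a statement, its run makes the corresponding moves with the same computed value or test result. We regard $\rho$ as updated at the write move. The acquisition in $\mathbf{lock}(m)$ is postponed until the scheduler grants the request. At every acquisition by $t$, we set $\rho_t(X)$ to $\rho(X)$ for each $X$ for which $\mathit{in}$ allows it, and leave the other variables alone.

By covering, everything emitted so far is in $\Omega$ or $I$. We must show that each evaluation can reproduce the real value and the real errors.

**Mutual exclusion.** Between steps, $l_t$ is the set of mutexes held by $t$. Moreover,

$$m\in u_t\ \Longrightarrow\ \text{no thread holds or waits for }m.\tag{2}$$

Indeed, $m$ enters $u_t$ when a precise test finds it free, and the scheduler never leaves a thread waiting for a free mutex. While $m$ stays in $u_t$, thread $t$ executes no $\mathbf{lock}$ or $\mathbf{yield}$. It therefore stays ready, and no lower thread runs. No higher thread executes $\mathbf{lock}(m)$, because the test is precise and transformations add no synchronization statement. This proves (2).

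By (2), a test by $t$ of a mutex in $u_t$ returns $0$. So the silent deletion never removes anything, and configurations lose mutexes only by releases. Also, by (2) and because a mutex has at most one holder,

$$c_t\sim c_{t'}\quad\text{for }t\ne t'.\tag{3}$$

This holds within a step too. Acquisitions come last in a step, so at any moment the configurations are all contained in those before the step, or all contained in those after it.

**The invariant.** Fix a variable $X$. Acquisitions copy only real values, so a correct copy of $X$ stays correct until the next write to $X$. In particular, all copies are correct before the first write.

After that, suppose that the last write to $X$ stored $v$ and was made by thread $w$ in configuration $d$. Then $\rho_w(X)=\rho(X)=v$ and $(w,d,\mathit{weak},X,v)\in I$. We maintain:

$$\text{for every }t\ne w,\qquad\rho_t(X)=v\quad\text{or}\quad c_t\sim d.\tag{4}$$

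At the write, (4) follows from (3). Evaluations and writes to other variables do not affect it, and releases only shrink $c_t$.

It remains to consider an acquisition of a mutex $m$ by $t\ne w$ that changes its configuration from $c\sim d$ to $c'\not\sim d$. Then $m$ lies in a component of $d$ that conflicts with its new occurrence in $c'$. Since $c'\sim c_w$ by (3), $m$ is no longer in that component of $c_w$. So $w$ has released $m$ since the write. By the definition of $\mathit{out}$, the first such release emitted

$$(w,d',\mathit{sync}(m),X,v)\quad\text{for some }d'\subseteq d,\tag{5}$$

and this interference is in $I$. From $c\sim d$ we get $c\sim d'$. The acquisition therefore sets $\rho_t(X)$ to $v$, and (4) is preserved.

**Evaluations.** For every thread $t$ and variable $X$, either the copy $\rho_t(X)$ is correct, or (4) makes the weak interference of the last write readable by $t$. In both cases $\rho(X)\in\sigma_{c_t,\rho_t}(X)$. By monotonicity of $\mathit{val}$ and $\mathit{err}$, the next evaluation can choose the real value, and it emits every real error. The replay can thus always continue, and all the errors of the execution are in $\Omega$. ∎

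### A.4. Proof of Theorem 3.6

When no test is precise, every $u_t$ is empty. Priorities were used only to prove (2), which is now vacuous. This gives part 1.

For part 2, Appendices A.1 and A.2 apply word for word to $\mathit{out}_0$, and Appendix A.3 uses the definition of $\mathit{out}$ only to obtain (5). There, $m$ is now in the first component of $d$. At its first release after the write, nesting implies that every mutex still held by $w$ was acquired before $m$ and has been held ever since. These mutexes were therefore held at the write. So $\mathit{out}_0$ exports $v$ with a tag contained in $d$, which is (5). ∎

### A.5. Proof of Theorem 3.7

Call $G^\sharp$ *sound* for $G$ if $G(\gamma(y))\sqsubseteq\gamma(G^\sharp(y))$ for all $y$. We first check the primitive statements. Let $\rho\in\gamma(A)$ and $I=\gamma(I^\sharp)$.

In an assignment or guard, the expression that stands for a variable $Y$ can take every value in $\sigma_{c,\rho}(Y)$. The soundness of $\mathbb S^\sharp$ then accounts for the resulting environments and errors. That of $\mathit{get}$ accounts for the written value. It also accounts for the values exported by a release, since a weak interference in $I$ forces the corresponding entry of $I^\sharp$ to differ from $\bot$.

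An element of $\mathit{in}(c,m,\rho)$ is obtained from $\rho$ by using at most one eligible entry for each variable. Each successive update in C3 allows its entry to be either used or skipped. The result therefore contains $\mathit{in}(c,m,\rho)$. The published import contains $\rho$ and each of its eligible one-variable updates, so it too contains $\mathit{in}(c,m,\rho)$ when its concretization is a Cartesian product.

For a precise test, $X\leftarrow[0,1]$ accounts for both writes. Importing and then setting $X$ to $0$ gives the same environments as writing $0$ and then importing the other variables. This completes the primitive statements.

The concrete maps are monotone, so composition and join preserve soundness. Finally, if $G^\sharp$ is sound for a monotone $G$ and $y=y\mathbin\triangledown G^\sharp(y)$, then

$$G(\gamma(y))\sqsubseteq\gamma(G^\sharp(y))\sqsubseteq\gamma(y),$$

and so $\operatorname{lfp}G\sqsubseteq\gamma(y)$. Applying this to loops, by structural induction, and then to $F$ gives $\mathbb P_{\mathcal C}\subseteq\mathbb P^\sharp_{\mathcal C}$. ∎
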